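\documentclass[twoside]{IEEEtran}
\usepackage{amsmath,amssymb,stmaryrd}

\newcommand{\rg}[1]{\llbracket #1\rrbracket}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\Is}{\mathrm{I}_*}
\newcommand{\vro}{\varrho}
\newcommand{\lra}{\leftrightarrow}

\newtheorem{dfn}{Definition}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]

\title{\LARGE \bf Short Proofs of Nair's Theorems on\\
Zero-Error Communication and State Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nair showed that the zero-error capacity of a stationary memoryless uncertain
channel, with unconstrained inputs and no feedback, equals its peak maximin
information rate. He also showed, under unrelatedness assumptions, that this
capacity determines whether an observable linear plant can be estimated over
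the channel, apart from a boundary case. This paper gives short, self-contained
proofs of the capacity theorem and of both estimation theorems, one for
exponentially weighted errors without noise and one for bounded errors under
bounded noise. All three converses follow from the fact that a largest
zero-error code within a set of words cannot be extended. For the estimation
converses, the only further step is a comparison of volumes. Achievability of
estimation is proved without quoting the data rate theorem, by sending the
residues of a rounded state estimate.
\end{abstract}

\section{INTRODUCTION}
\label{introsec}

When the state of a plant must be estimated remotely with a worst-case
guarantee, a small probability of decoding error is not good enough. The
relevant property of the channel is then Shannon's {\em zero-error capacity}
$C_0$ \cite{shannon56}. Matveev and Savkin \cite{matveev07} established this
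for stochastic channels and linear plants with bounded disturbances. Nair
\cite{nair13} subsequently developed a theory with no probabilities at all,
built on {\em uncertain variables} and {\em maximin information}.

That theory leads to three theorems about a stationary memoryless uncertain
channel with unconstrained inputs and no feedback. The first identifies $C_0$
with the peak maximin information rate \cite[Thm.~4.1]{nair13}. The second
concerns a noiseless, observable, linear time-invariant (LTI) plant that
affects the channel outputs only through the channel inputs. It states that
$C_0\geq H_\vro$ is necessary for estimation errors of order $\vro^t$ on a ball
of initial states, and that $C_0>H_\vro$ suffices for errors $o(\vro^t)$, where
$H_\vro$ is the eigenvalue sum (\ref{defH}) below \cite[Thm.~5.1]{nair13}. The
third is the counterpart for bounded errors, under bounded disturbances that
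may vanish and are unrelated to the initial state \cite[Thm.~5.2]{nair13}.

In \cite{nair13}, necessity is proved by constructing a grid of separated boxes
of initial states. Singular value asymptotics show that the boxes can be told
apart at the receiver, and a data processing inequality and the capacity
theorem then bound their number. Sufficiency is reduced to the data rate
theorem for errorless channels, which is quoted from the literature.

This paper proves all three theorems, in full generality, from two elementary
lemmas. Sections \ref{uvsec} and \ref{infsec} recall the definitions. In
section \ref{channelsec}, it is observed that every set of input words contains
a zero-error code with which each word of the set is confusable
(Lemma~\ref{coverlem}). The capacity theorem is an immediate consequence. In
section \ref{estsec}, the same lemma and one determinant yield both necessary
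conditions. Both sufficient conditions come from one explicit coder
(Lemma~\ref{tracklem}). No result of \cite{nair13} is assumed. Beyond basic
linear algebra, the only outside facts used are the real Jordan form and the
scaling of volume by the determinant.

\section{Uncertain Variables}
\label{uvsec}

The setting is that of \cite{nair13}. An {\em uncertain variable (uv)} is a
function $X$ on a sample space $\Omega$, which carries no measure. Its
{\em range} and its {\em conditional range} given $Y=y$ are
\[
\rg{X}:=X(\Omega),\qquad \rg{X|y}:=\{X(\omega):Y(\omega)=y\}.
\]
A tuple of uv's is itself a uv. As in \cite{nair13}, $\Omega$ is understood to
be rich enough for channel inputs and initial states to be given any prescribed
nonempty range.

\begin{dfn}[Unrelatedness and Markov Chains]
The uv's $X_1,\ldots,X_m$ are {\em unrelated} if
$\rg{X_1,\ldots,X_m}=\rg{X_1}\times\cdots\times\rg{X_m}$. The notation
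$X\lra S\lra Q$ means that
\[
\rg{X,Q|s}=\rg{X|s}\times\rg{Q|s},\quad s\in\rg{S}.
\]
\end{dfn}

{\bf Remark:} In such a chain, a value of $X$ and a value of $Q$ that each
occur with $S=s$ also occur together at some sample.

Throughout, logarithms are to base 2 and $X(a:b)$ stands for
$(X(a),\ldots,X(b))$. The maximum norm is written $\|\cdot\|$, and $\mb{B}_r$
is its closed ball of radius $r$ about the origin of $\RR^n$.

\section{Maximin Information}
\label{infsec}

\begin{dfn}[Maximin Information]
Two points of $\rg{X}$ are {\em overlap connected} if they are joined by a
finite sequence of points in which each consecutive pair lies in a common
conditional range $\rg{X|y}$. The classes of this equivalence relation form the
{\em overlap partition} $\rg{X|Y}_*$, and the {\em maximin information} is
\[
\Is[X;Y]:=\log\left|\rg{X|Y}_*\right|\in[0,\infty].
\]
\end{dfn}

{\bf Remark:} For discrete random variables, the Shannon entropy of these
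classes was used earlier by Wolf and Wullschleger \cite{wolf04} to characterize
$C_0$. Nothing about $\Is$ other than its definition is needed here.

\section{Channels and Capacity}
\label{channelsec}

\subsection{Stationary Memoryless Uncertain Channels}

Let $\mb{S}$ and $\mb{Q}$ be input and output alphabets, finite or infinite.
Let each input symbol $a$ have a nonempty set $\mb{T}(a)\subseteq\mb{Q}$ of
possible outputs, and for a {\em word} $s\in\mb{S}^t$ put
$\mb{T}(s):=\mb{T}(s(0))\times\cdots\times\mb{T}(s(t-1))$.

\begin{dfn}
\label{channeldfn}
A {\em stationary memoryless uncertain channel} with unconstrained inputs
assigns to each $\mb{S}$-valued uncertain signal $S$ an output signal $Q$ with
\begin{equation}
\rg{Q(0:t-1)|s}=\mb{T}(s),\quad s\in\rg{S(0:t-1)},\ t\geq1.
\label{channel}
\end{equation}
Its {\em peak maximin information rate} is
\[
R_*:=\sup_{t\geq1}\,\sup_{S}\,\frac{\Is[S(0:t-1);Q(0:t-1)]}{t}.
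\]
\end{dfn}

\subsection{Zero-Error Capacity}

Words $s,s'\in\mb{S}^t$ are {\em confusable} if
$\mb{T}(s)\cap\mb{T}(s')\neq\emptyset$. In particular, each word is confusable
with itself. A {\em zero-error code} of length $t$ is a finite, nonempty subset
of $\mb{S}^t$ in which no two distinct words are confusable. With
$N_t\in[1,\infty]$ the supremum of the sizes of such codes, the
{\em zero-error capacity} is
\[
C_0:=\sup_{t\geq1}\frac{\log N_t}{t}.
\]

Every converse in this paper rests on the following observation. It is the
classical argument that a maximal packing is a covering, as in Gilbert's bound
\cite{gilbert52}.

\begin{lem}[Largest Codes Cover]
\label{coverlem}
If $N_t<\infty$, then every nonempty $\mb{D}\subseteq\mb{S}^t$ has a subset
$\mb{F}$ of at most $N_t$ words such that each word of $\mb{D}$ is confusable
with a word of $\mb{F}$.
\end{lem}

{\em Proof:} Let $\mb{F}$ be a largest zero-error code contained in $\mb{D}$. A
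word of $\mb{D}$ that is confusable with no word of $\mb{F}$ could be added to
it. $\Box$

\begin{thm}[{Capacity \cite[Thm.~4.1]{nair13}}]
\label{mainthm}
For every channel as in Definition~\ref{channeldfn} and every $t\geq1$,
\[
\sup_S\,\Is[S(0:t-1);Q(0:t-1)]=\log N_t .
\]
Consequently $R_*=C_0$.
\end{thm}

{\em Proof:} By (\ref{channel}), two words of $\mb{D}:=\rg{S(0:t-1)}$ lie in a
common conditional range exactly when they are confusable. If $\mb{D}$ is
chosen to be a zero-error code, the overlap classes are therefore its
$|\mb{D}|$ singletons, which gives ``$\geq$''. If $N_t<\infty$ and $\mb{D}$ is
arbitrary, every class meets the set $\mb{F}$ of Lemma~\ref{coverlem}, which
gives ``$\leq$''. $\Box$

{\bf Remarks:} The choice of input in the lower bound is the one made in
\cite{nair13}. The original upper bound is also short, once lemmas on overlap
partitions and on the reverse channel are available, and these are what is
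saved here. The larger saving comes next, where Lemma~\ref{coverlem} is applied
directly to the words produced by a coder.

\section{State Estimation of Linear Systems over Erroneous Channels}
\label{estsec}

\subsection{Prior Work}

For errorless channels, the least rate that permits estimation is given by the
data rate theorem; see e.g.\ \cite{tatikonda04,nair04}. Volume growth on the
unstable subspace and real Jordan coordinates are both standard in that
literature. For stochastic channels with errors, the necessity of a condition
on $C_0$ is due to Matveev and Savkin \cite{matveev07}. As recounted in
\cite{nair13}, their proof also works with volumes and needs no information
functional, but it invokes a law of large numbers.

The results of \cite{nair13} have been extended to finite-state channels
\cite{saberi22} and to multiple access channels \cite{zafzouf20}. The proof in
\cite{saberi22} keeps the original plan, with maximin information for necessity
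and the data rate theorem for sufficiency. For a scalar plant whose state is
observed directly, Wiese {\em et al.}\ \cite{wiese16} analyze an explicit
recursive quantizer followed by a zero-error code.

The coder below is assembled from known ideas. Labelling quantizer cells
periodically, so that the receiver resolves the ambiguity from its own
prediction, is a device of Sahai and Mitter \cite{sahai06}. Sukhavasi and
Hassibi \cite{sukhavasi11} apply it to vector plants. Johnston and Y\"uksel
\cite{johnston12} approach the minimum rate by sampling with a long period and
quantizing each mode of the sampled plant. Exponential weights are removed by
rescaling the plant, as in \cite{nair13}. What is offered here is the brevity
of the resulting proofs.

\subsection{Disturbance-Free LTI Systems}

Let the plant be
\begin{equation}
X(t+1)=AX(t)\in\RR^n,\qquad Y(t)=GX(t)\in\RR^p,
\label{plant}
\end{equation}
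for $t\geq0$, with $X(0)$ a uv. A {\em coder-estimator} is a pair of arbitrary
maps $\gamma,\eta$ that generate the channel inputs and the state predictions,
\begin{equation}
S(t)=\gamma(t,Y(0:t)),\qquad \hat X(t+1)=\eta(t,Q(0:t)),
\label{coder}
\end{equation}
with $\hat X(0)=0$. The coder thus has no access to the channel outputs. Write
$E(t):=X(t)-\hat X(t)$ and fix $l,\vro>0$. The pair achieves
{\em $\vro$-exponential uniform boundedness} on $\mb{B}_l$ if the sequence
\[
\sup_{\omega\in\Omega}\vro^{-t}\|E(t)\|,\qquad t\geq0,
\]
is bounded whenever $\rg{X(0)}\subseteq\mb{B}_l$. It achieves
{\em $\vro$-exponential uniform convergence} if the sequence also tends to $0$.

With $\lambda_1,\ldots,\lambda_n$ the eigenvalues of $A$, repeated according to
multiplicity, put
\begin{equation}
H_\vro:=\sum_{i=1}^n\log\max\left\{1,\frac{|\lambda_i|}{\vro}\right\},
\qquad H:=H_1 .
\label{defH}
\end{equation}
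The assumptions are as follows.
\begin{description}
\item[DF1:] $(G,A)$ is observable.
\item[DF2:] $X(0)\lra S(0:t)\lra Q(0:t)$ for all $t\geq0$.
\end{description}

\begin{thm}[{\cite[Thm.~5.1]{nair13}}]
\label{estthm}
Let the plant (\ref{plant}) be coded and estimated by (\ref{coder}) over a
channel as in Definition~\ref{channeldfn}, and assume DF1 and DF2.

If some coder-estimator achieves $\vro$-exponential uniform boundedness on a
ball $\mb{B}_l$ with $l>0$, then $C_0\geq H_\vro$.

Conversely, if $C_0>H_\vro$, then for every $l>0$ some coder-estimator achieves
$\vro$-exponential uniform convergence on $\mb{B}_l$.
\end{thm}

{\bf Remarks:} It is also assumed in \cite{nair13} that $\vro$ is less than the
spectral radius of $A$; this is not needed. The appendix shows that a single
coder-estimator can serve all radii $l$, both here and in
Theorem~\ref{estthm2}.

\subsubsection{Proof of Necessity}
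\label{necsec}

Take $\rg{X(0)}=\mb{B}_l$, and let $\phi>0$ bound $\vro^{-t}\|E(t)\|$ at all
times and samples. Fix $t\geq1$, and let $s(x)\in\mb{S}^t$ be the word sent
when $X(0)=x$. By DF2 and (\ref{channel}), each output in $\mb{T}(s(x))$ occurs
together with $X(0)=x$. Hence
\begin{equation}
\|A^tx-\eta(t-1,q)\|\leq\phi\vro^t,\quad x\in\mb{B}_l,\ q\in\mb{T}(s(x)).
\label{accurate}
\end{equation}

Let $\mb{U}\subseteq\RR^n$ be the invariant subspace of $A$ belonging to the
eigenvalues of magnitude greater than $\vro$. The restriction $M$ of $A/\vro$
to $\mb{U}$ has $|\det M|=2^{H_\vro}$. Assume that $d:=\dim\mb{U}>0$ and
$C_0<\infty$, since otherwise there is nothing to prove.

Apply Lemma~\ref{coverlem} to the words $s(x)$ with
$x\in\mb{K}:=\mb{U}\cap\mb{B}_l$. This gives at most $N_t\leq2^{tC_0}$ points
$x_j\in\mb{K}$ such that every such $s(x)$ shares a possible output $q$ with
some $s(x_j)$. By (\ref{accurate}) and the triangle inequality,
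$\|M^tx-M^tx_j\|\leq2\phi$. Thus $M^t\mb{K}$ is covered by at most $2^{tC_0}$
balls of radius $2\phi$ in $\mb{U}$. Comparing $d$-dimensional volumes,
\[
2^{tH_\vro}\,l^d\leq2^{tC_0}(2\phi)^d .
\]
As $t$ is arbitrary, $H_\vro\leq C_0$. $\Box$

\subsubsection{Proof of Sufficiency}

The next lemma allows for noise, so that it also covers
section~\ref{distsec}. Its proof uses the real Jordan form
\cite[Sec.~3.4]{horn85}: every real square matrix is similar over $\RR$ to a
block diagonal matrix with blocks of two kinds. A block of the first kind has a
real eigenvalue on its diagonal and ones just above it. A block of the second
kind belongs to a pair of eigenvalues $a\pm b\sqrt{-1}$, and has copies of
$\left(\begin{smallmatrix}a&b\\-b&a\end{smallmatrix}\right)$ on its block
diagonal and $2\times2$ identities just above it. All other entries are zero.
The eigenvalues $\nu_1,\ldots,\nu_n$ can therefore be numbered so that
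{\em row $i$ has at most three nonzero entries, each of magnitude at most
$\max\{1,|\nu_i|\}$}.

\begin{lem}[Tracking by Residues]
\label{tracklem}
Let $(G,A)$ be observable, $C_0>H$ and $l,c\geq0$. Then there is a
coder-estimator whose error is bounded uniformly over all times, all possible
channel outputs, and all trajectories of
\[
x(t+1)=Ax(t)+v(t),\qquad y(t)=Gx(t)+w(t)
\]
with $\|x(0)\|\leq l$ and $\|v(t)\|,\|w(t)\|\leq c$ for all $t$.
\end{lem}

{\em Proof:} In this proof, ``bounded'' always has this uniform meaning.

{\em The code.} Since $C_0>H$, some zero-error code, of length $t_0$ say, has
more than $2^{t_0H}$ words. Its Cartesian powers are zero-error codes, and a
high enough power has length $\tau\geq n$ and at least $6^n2^{\tau H}$ words.

Let $J=PA^\tau P^{-1}$ be a real Jordan form of $A^\tau$, with the eigenvalues
$\nu_i=\lambda_i^\tau$ numbered as above. Put
\[
\mu_i:=\max\{1,|\lambda_i|^\tau\},\qquad m_i:=\lfloor6\mu_i\rfloor>5\mu_i .
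\]
Then $\prod_im_i\leq6^n2^{\tau H}$, so each vector of residues modulo
$(m_1,\ldots,m_n)$ can be assigned its own codeword.

{\em The coder.} By observability, some linear map takes
$(Gx,GAx,\ldots,GA^{n-1}x)$ to $A^nx$ for all $x$. For $k\geq1$ let $z_k$ be
its value at $y(k\tau-n:k\tau-1)$, so that $z_k-x(k\tau)$ is a fixed linear
function of the noise at these $n$ times. With $z_0:=0$, the difference
$z_k-x(k\tau)$ is bounded over all $k\geq0$. So is
$x((k+1)\tau)-A^\tau x(k\tau)$, and hence so is
\[
r_k:=z_{k+1}-A^\tau z_k .
\]
Multiplying $P$ by a small positive number leaves $J$ unchanged, so it may be
assumed that $\|Pr_k\|\leq1/2$ always.

The coder rounds $Pz_k$ to an integer vector $u_k=Pz_k+e_k$, with
$\|e_k\|\leq1/2$. At times $k\tau,\ldots,(k+1)\tau-1$ it sends the codeword
assigned to the residues of $u_k$.

{\em The estimator.} Since $u_{k+1}-Ju_k=Pr_k+e_{k+1}-Je_k$, the description of
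the rows of $J$ gives
\begin{equation}
|(u_{k+1}-Ju_k)_i|\leq\frac12+\frac12+\frac{3\mu_i}{2}
\leq\frac{5\mu_i}{2}<\frac{m_i}{2}.
\label{step}
\end{equation}
The $i$th entry of $u_{k+1}$ is therefore the unique member of its residue
class that is nearest to $(Ju_k)_i$. The residues are decoded without error and
$u_0=0$. By induction, $u_k$ is recovered exactly from the channel outputs up
to time $(k+1)\tau-1$. Set $\hat x(t):=0$ for $t<\tau$, where $x(t)$ is
bounded, and for $k\geq0$ set
\begin{equation}
\hat x(t):=A^{t-k\tau}P^{-1}u_k,\quad (k+1)\tau\leq t<(k+2)\tau .
\label{estimate}
\end{equation}
The vector $x(k\tau)-P^{-1}u_k=x(k\tau)-z_k-P^{-1}e_k$ is bounded. The error
$x(t)-\hat x(t)$ is obtained from it by fewer than $2\tau$ steps of the noisy
dynamics, so it is bounded too. $\Box$

Now suppose that $C_0>H_\vro$. As (\ref{defH}) is continuous in $\vro$, there
is a $\sigma\in(0,\vro)$ with $C_0>H_\sigma$. The signals $\sigma^{-t}X(t)$ and
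$\sigma^{-t}Y(t)$ are the state and output of the observable plant
$(G,A/\sigma)$, to which Lemma~\ref{tracklem} applies with $c=0$. Multiplying
the resulting estimates by $\sigma^t$ gives
\[
\sup_{\omega\in\Omega}\vro^{-t}\|E(t)\|
\leq\mathrm{const}\cdot(\sigma/\vro)^t\to0 .
\]
This completes the proof of Theorem~\ref{estthm}. $\Box$

\subsection{LTI Systems with Disturbances}
\label{distsec}

Now let the plant be
\begin{equation}
\begin{aligned}
X(t+1)&=AX(t)+V(t),\\
Y(t)&=GX(t)+W(t),
\end{aligned}
\label{plant2}
\end{equation}
where $V$ and $W$ are uncertain signals. The goal is {\em uniform boundedness},
which is the case $\vro=1$ above. The assumptions keep their labels from
\cite{nair13}; assumption D1 of that paper, strict instability of $A$, is not
needed.
\begin{description}
\item[D2:] There is a $c$ such that $\|V(t)\|,\|W(t)\|\leq c$ at all times and
samples.
\item[D3:] The zero signal lies in $\rg{V}$ and in $\rg{W}$.
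\item[D4:] $X(0)$, $V$ and $W$ are unrelated.
\item[D5:] $Z_t\lra S(0:t)\lra Q(0:t)$ for all $t\geq0$, where
$Z_t:=(X(0),V(0:t-1),W(0:t))$.
\end{description}

\begin{thm}[{\cite[Thm.~5.2]{nair13}}]
\label{estthm2}
Let the plant (\ref{plant2}) be coded and estimated by (\ref{coder}) over a
channel as in Definition~\ref{channeldfn}, and assume DF1 and D2--D5.

If some coder-estimator achieves uniform boundedness on a ball $\mb{B}_l$ with
$l>0$, then $C_0\geq H$.

Conversely, if $C_0>H$, then for every $l>0$ some coder-estimator achieves
uniform boundedness on $\mb{B}_l$.
\end{thm}

{\em Proof:} Sufficiency is Lemma~\ref{tracklem}. For necessity, take
$\rg{X(0)}=\mb{B}_l$, let $\phi>0$ bound the error, and fix $t\geq1$. By D3 and
D4, the value $Z_t=(x,0,0)$ occurs for each $x\in\mb{B}_l$. It forces
$X(t)=A^tx$ and determines $S(0:t)$; let $s(x)$ consist of the first $t$ of
these symbols. By D5 and (\ref{channel}), this value of $Z_t$ occurs together
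with $Q(0:t-1)=q$ for each $q\in\mb{T}(s(x))$. Hence (\ref{accurate}) holds
with $\vro=1$, and the rest of section~\ref{necsec} applies unchanged. $\Box$

\subsection{Discussion}

The necessity proof of \cite{nair13} exhibits many initial states that the
receiver can distinguish. It must therefore bound the expansion of $A^t$ from
below in every unstable direction, which is the purpose of its Jordan blocks,
its grid of boxes and its appeal to Yamamoto's theorem on singular values. In
section~\ref{necsec}, the distinguishable states are supplied by maximality,
and it is enough to know how $A^t$ expands volume. These states already index a
zero-error code, so the monotonicity and data processing lemmas for $\Is$ drop
out, and so does the capacity theorem.

For sufficiency, the useful choice is to put $A^\tau$ in Jordan form after
$\tau$ has been fixed. No power of a Jordan block is then estimated, and
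complex, repeated, zero and marginal eigenvalues need no separate treatment.
The matrix $P$ may be badly conditioned, but this affects only the size of the
error bound. The overhead is at most $n\log6$ bits per block, whatever the
value of $\tau$. Because the integers $u_k$ are recovered exactly, there is no
recursion for quantizer ranges or error bounds, and the single inequality
(\ref{step}) takes its place. Finally, the coder reads $n$ consecutive outputs,
so the down-sampled pair $(G,A^\tau)$ need not be observable.

\section{Conclusion}

The capacity theorem and the two estimation theorems of \cite{nair13} were
reproved under the original hypotheses, less two that are not needed. The
converses were derived from the covering property of a largest zero-error code,
and the estimators were obtained by recovering an integer sequence from its
residues. As in the original statements, no claim is made about achievability
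in the boundary cases $C_0=H_\vro$ and $C_0=H$, or about channels with
feedback.

\begin{thebibliography}{99}

\bibitem{shannon56}
C.~E. Shannon, ``The zero error capacity of a noisy channel,''
{\em IRE Trans. Inform. Theory}, vol.~2, no.~3, pp.~8--19, 1956.

\bibitem{matveev07}
A.~S. Matveev and A.~V. Savkin, ``Shannon zero error capacity in the problems
of state estimation and stabilization via noisy communication channels,''
{\em Int. J. Control}, vol.~80, pp.~241--255, 2007.

\bibitem{nair13}
G.~N. Nair, ``A nonstochastic information theory for communication and state
estimation,'' {\em IEEE Trans. Automat. Control}, vol.~58, no.~6,
pp.~1497--1510, 2013. arXiv:1112.3471.

\bibitem{wolf04}
S.~Wolf and J.~Wullschleger, ``Zero-error information and applications in
cryptography,'' in {\em Proc. IEEE Inform. Theory Workshop}, 2004.

\bibitem{gilbert52}
E.~N. Gilbert, ``A comparison of signalling alphabets,''
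{\em Bell Syst. Tech. J.}, vol.~31, pp.~504--522, 1952.

\bibitem{tatikonda04}
S.~Tatikonda and S.~Mitter, ``Control under communication constraints,''
{\em IEEE Trans. Automat. Control}, vol.~49, no.~7, pp.~1056--1068, 2004.

\bibitem{nair04}
G.~N. Nair and R.~J. Evans, ``Stabilizability of stochastic linear systems with
finite feedback data rates,'' {\em SIAM J. Control Optim.}, vol.~43, no.~2,
pp.~413--436, 2004.

\bibitem{saberi22}
A.~Saberi, F.~Farokhi and G.~N. Nair, ``Bounded estimation over finite-state
channels: Relating topological entropy and zero-error capacity,''
{\em IEEE Trans. Automat. Control}, 2022. arXiv:2003.11954.

\bibitem{zafzouf20}
G.~Zafzouf, G.~N. Nair and F.~Farokhi, ``Uniformly bounded state estimation
over multiple access channels,'' arXiv:2002.03294, 2020.

\bibitem{wiese16}
M.~Wiese, T.~J. Oechtering, K.~H. Johansson, P.~Papadimitratos, H.~Sandberg and
M.~Skoglund, ``Secure estimation and zero-error secrecy capacity,''
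arXiv:1612.05552, 2016.

\bibitem{sahai06}
A.~Sahai and S.~Mitter, ``The necessity and sufficiency of anytime capacity for
stabilization of a linear system over a noisy communication link, Part I:
Scalar systems,'' {\em IEEE Trans. Inform. Theory}, vol.~52, no.~8,
pp.~3369--3395, 2006. arXiv:cs/0601007.

\bibitem{sukhavasi11}
R.~T. Sukhavasi and B.~Hassibi, ``Anytime reliable codes for stabilizing plants
over erasure channels,'' arXiv:1103.4438, 2011.

\bibitem{johnston12}
A.~P. Johnston and S.~Y\"uksel, ``Stochastic stabilization of partially
observed and multi-sensor systems driven by Gaussian noise under fixed-rate
information constraints,'' arXiv:1209.4365, 2012.

\bibitem{horn85}
R.~A. Horn and C.~R. Johnson, {\em Matrix Analysis}. Cambridge University
Press, 1985.

\end{thebibliography}

\appendices

\section{One Coder-Estimator for All Initial Balls}

The coder-estimator of Lemma~\ref{tracklem} can be made independent of $l$,
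although its error bound still depends on $l$. The same then holds in
Theorems~\ref{estthm} and~\ref{estthm2}, since $\sigma$ does not depend on $l$.

For $k\geq1$, the vector $r_k$ is a fixed linear function of noise terms alone.
Scale $P$ using only these $k$. Then $P$ does not depend on $l$, and
(\ref{step}) holds for all $k\geq1$. It remains to convey $u_1$.

Choose the code at the outset to have at least $2\cdot6^n2^{\tau H}$ words, so
that each block carries one more bit. Enumerate $\ZZ^n$ as $a_1,a_2,\ldots$,
and let the extra bit in block $k\geq1$ say whether $u_1=a_k$. The estimator
stores the residues and outputs $0$ until it has decoded an affirmative bit, in
block $k_0$ say. It then knows $u_1$, recovers $u_2,u_3,\ldots$ by
(\ref{step}), and uses (\ref{estimate}) for $k\geq k_0$.

For each $l$, only finitely many values of $u_1$ are possible, so $k_0$ is
bounded. The errors before time $(k_0+1)\tau$ are therefore bounded, and the
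later errors are bounded as before. $\Box$

\end{document}
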